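\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sZ}{\mathsf Z}

\begin{document}

\title{Sharp Thresholds for Gaussian Universality in Tensor-Network Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Haar-random matrix product state with $n$ sites, physical dimension $d$ and bond dimension $D$ was recently shown to give Gaussian outputs for single-site observables and, when $n=o(D)$, for anticommuting Pauli strings of full support. We replace these sufficient conditions by one necessary and sufficient condition, valid for Pauli strings of any support and with no commutation assumption. For full support the threshold is $n=o(D^2)$, and for two sites at distance $r$ it is $d^{r-1}=o(D^2)$. We also compute the kurtosis in the critical window and bound the distance to the Gaussian law. For arbitrary observables at fixed $d$, we show that spectral delocalization guarantees Gaussianity exactly when $d^n=o(D^4)$, and we find the limiting law of every output in that regime.
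\end{abstract}

\maketitle

A Gaussian process (GP) limit reduces a randomly initialized learning model to its covariance kernel. Such limits hold for wide neural networks~\cite{Neal} and for Haar-random quantum states and circuits~\cite{MM,GLC}. To use one for a tensor network, one needs to know how large the bond dimension must be for the observable at hand.

Wang, Liu and Yu~\cite{WLY} studied this question for random matrix product states (MPS)~\cite{Garnerone,Haferkamp,Haag}. They obtained GP limits for single-site observables and for anticommuting Pauli strings of full support. The second limit is proved for $n=o(D)$, as specified in their Supplemental Material. They also showed that it fails when $d\to\infty$ at fixed $D$, and they left intermediate supports open. Other work has located relevant scales through second moments or averaged quantities. Yang \emph{et al.}~\cite{Yang} showed that the covariance is diagonal in the Pauli basis, and L\'oio \emph{et al.}~\cite{Loio} found that mutual information persists over distances of order $\log D^2$. Lami, Haug and De Nardis~\cite{LHD} computed the fourth moment summed over all Pauli strings and found that it approaches its Haar value for $n\ll D^2$. Overlap distributions were studied in Ref.~\cite{LDT}. None of these results decides whether the output of a general Pauli string is Gaussian.

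\begin{table*}[t]
\caption{Conditions for asymptotically Gaussian outputs when $dD\to\infty$ and $d^n\to\infty$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lll}
Observable & Sufficient, Ref.~\cite{WLY} & Necessary and sufficient, this work\\
\hline
Single-site Pauli & $D^2\ll d^n$, $D^2\gg d^n$, or $d\to\infty$ & no condition\\
Pauli strings of full support, $n\ge2$ & $n=o(D)$ and anticommutation & $n=o(D^2)$\\
Pauli string on $w\ge2$ consecutive sites & --- & $w=o(D^2)$\\
Pauli string on two sites at distance $r\le n/2$ & --- & $d^{r-1}=o(D^2)$\\
Any Pauli string $Q$ & --- & $\Lambda(Q)\to0$\\
All spectrally delocalized observables, $d$ fixed & --- & $d^n=o(D^4)$
\end{tabular}
\end{ruledtabular}
\end{table*}

In this Letter we prove two theorems, summarized in Table~\ref{tab}. The first decides joint Gaussianity for every finite family of Pauli strings. It contains the Gaussian limits and the breakdown of Ref.~\cite{WLY} as special cases, and it lowers the bond dimension needed for global outputs from $D\gg n$ to the optimal $D\gg\sqrt n$. The second treats all Hermitian observables.

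\emph{The framework---} We use the ensemble of Ref.~\cite{WLY}. On a ring of $n$ sites, let
\begin{equation}
|\psi\rangle=\sum_{j_1,\dots,j_n=1}^d\tr\big[A^{(1)}_{j_1}\cdots A^{(n)}_{j_n}\big]|j_1\cdots j_n\rangle,
\end{equation}
where $(A_j^{(s)})_{\alpha\beta}=\langle\alpha,j|U_s|\beta,0\rangle$ and the $U_s$ are independent Haar unitaries of size $dD$. Put $F(O)=\langle\psi|O|\psi\rangle$. The output is $C(O)=F(O)/F(I)$. For traceless Hermitian $O$ we measure it in units of $\sigma(O)=[\E F(O)^2]^{1/2}$. Limits are taken along sequences in which $n,d,D$ and the observables may all vary, and $g$ denotes a standard normal variable.

Let $d\ge2$ be a power of two. A Pauli string is a product $Q=\bigotimes_sQ^{(s)}\ne I$ whose letters $Q^{(s)}$ are tensor products of $I,X,Y,Z$. Its support consists of the sites with $Q^{(s)}\neq I$. List them in cyclic order, and call the distances $r_1,\dots,r_w$ from each to the next the \emph{spacings} of $Q$. Thus $\sum_ir_i=n$. Distinct strings give uncorrelated variables $F(Q)$, and
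\begin{equation}\label{var}
\sigma(Q)^2=\prod_{i=1}^wh(r_i),\qquad h(r)=\frac{1+dD^2\eta^r}{1+dD^2},
\end{equation}
with $\eta=d(D^2-1)/(d^2D^2-1)$.

\emph{GP limit and its breakdown for Pauli strings---} The quantity that decides Gaussianity is
\begin{equation}\label{Lambda}
\Lambda(Q)={\sum_i}'\left(\frac{r_i}{D^2}+\frac{d^{2r_i-2}}{D^4}\right),
\end{equation}
where the prime means that one largest spacing is omitted.

\begin{theorem}\label{T1}
(1) Let $dD\to\infty$ and $d^n\to\infty$. Fix $\ell$, and let $Q_1,\dots,Q_\ell$ be distinct Pauli strings. The vector $\big(C(Q_a)/\sigma(Q_a)\big)_{a\le\ell}$ converges in law to $\mathcal N(0,I_\ell)$ if and only if $\Lambda(Q_a)\to0$ for every $a$.

(2) There is an absolute constant $c$ such that, for all $n,d,D$ and $Q$, the Kolmogorov distance between $C(Q)/\sigma(Q)$ and $g$ is at most
\begin{equation}\label{rate}
c\,\big(\Lambda(Q)^{1/2}+D^{-1/3}+d^{-n/3}\big).
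\end{equation}
\end{theorem}

For a single site the sum in Eq.~\eqref{Lambda} is empty. The output is therefore Gaussian with variance $h(n)$ in every scaling, including the crossover $D^2\asymp d^n$ that Ref.~\cite{WLY} examined numerically. For full support, $\Lambda=(n-1)(D^{-2}+D^{-4})$. So $D,n\to\infty$ alone does not suffice, and the exact requirement is $n=o(D^2)$.

We can also follow the loss of Gaussianity through the critical window. Put $\nu=(1-d^{-2})/D^2$ and
\begin{equation}\label{beta}
\begin{split}
p(r)&=\frac{d^{r-1}-1}{D^2+d^{r-1}-1},\\
\beta(r)&=p(r)^2+[1-p(r)]^2\,r\nu .
\end{split}
\end{equation}
If the numbers $\beta_i=\beta(r_i)$ have a bounded sum, then
\begin{equation}\label{kurt}
\frac{\E F(Q)^4}{\sigma(Q)^4}=\prod_i(1+2\beta_i)+2\prod_i(1-\beta_i)+o(1).
\end{equation}
Reference~\cite{WLY} found the case of full support with $d\to\infty$, where $\beta_i\to D^{-2}$.

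\emph{General observables and Gaussianity---} A traceless observable is \emph{spectrally delocalized} if $\|O\|/\sqrt{\tr O^2}\to0$, where $\|\cdot\|$ is the operator norm. This implies Gaussianity for Haar-random states~\cite{MM}, but not always for MPS~\cite{WLY}. The next theorem says when it does.

\begin{theorem}\label{T2}
Fix $d$ and let $n,D\to\infty$.

(1) Suppose $d^n=o(D^4)$. Let $O\ne0$ be any traceless Hermitian observable, with eigenvalues $\lambda_j$, and put $\mu_j=\lambda_j/[d^n\sigma(O)]$. The L\'evy distance between $C(O)/\sigma(O)$ and
\begin{equation}\label{law}
\sum_j\mu_j(\xi_j-1)+\Big(1-\sum_j\mu_j^2\Big)_+^{1/2}g
\end{equation}
tends to zero. Here the $\xi_j$ are unit-mean exponential variables, independent of each other and of $g$. In particular, $C(O)/\sigma(O)$ converges in law to $g$ if and only if $\|O\|=o(d^n\sigma(O))$. Spectral delocalization implies this condition. Finitely many outputs that satisfy it are asymptotically jointly Gaussian whenever the correlations of the $F(O)$ converge.

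(2) If $d^n/D^4\not\to0$, there is a spectrally delocalized $O$ for which $C(O)/\sigma(O)$ does not converge in law to $g$.
\end{theorem}

\emph{Proof of Theorems 1 and 2---} Complete proofs are in the Supplemental Material. As in Refs.~\cite{Haferkamp,Haag,WLY}, a $k$th moment is the partition function of a chain of permutations of $k$ replicas. A domain wall costs $1/D$, so a bound on the total weight of walls requires $n\ll D$. For a Pauli string, however, the dominant permutations are pairings, and a move between two pairings costs at least $1/D^2$. Such a move can be made while all replicas stay paired or joined in longer cycles. It can also be made by dissolving two pairs inside a spacing and forming different ones. These two mechanisms give the two terms of $\beta$, and hence Eq.~\eqref{kurt}.

To pass from kurtosis to laws, we condition on all tensors but one. The output then behaves like a Gaussian quadratic form, for which the fourth moment decides both marginal and joint Gaussianity. A large kurtosis does not by itself exclude a Gaussian limit. We exclude it by conditioning on a piece of the ring that lies in the critical window. For Theorem~\ref{T2}, we identify the leading permutation configurations with the Wick expansion of an explicit Gaussian model.

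\emph{Discussion---} The bond dimension needed for a GP prior depends strongly on the readouts. It is $D\gg\sqrt n$ for Pauli strings of full support, but $D\gg d^{n/4}$ if all delocalized observables are allowed. The obstruction in the second case is already present in a two-point correlator. We have determined the kurtosis in the critical window, but not the full limiting law there. We do not claim that the rate in Eq.~\eqref{rate} is optimal, and, unlike Ref.~\cite{WLY}, we do not track how constants depend on the moment order.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{secnumdepth}{3}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\Roman{section}}

\begin{center}
{\large\bf Supplemental Material for: Sharp Thresholds for Gaussian Universality\\ in Tensor-Network Machine Learning}
\end{center}

\section{Preliminaries and Tools}

Put $N=dD$, $\theta=1/D-1/N$ and $\zeta=\theta/N$. For $\pi\in S_k$, let $\#\pi$ be the number of cycles. Then $|\pi|=k-\#\pi$ is the least number of transpositions with product $\pi$, and $|\pi^{-1}\pi'|$ is a metric. The operator $P_\pi$ permutes $k$ replicas, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Unless stated otherwise, constants $c$ and implied constants depend only on $k$. We write $\tO(y)$ for a quantity bounded by $c(\log D)^cy$ for large $D$.

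\subsection{Weingarten Calculus and the Bond Weight}

Let $G_x(\pi)=x^{\#\pi}$. For $N\ge k$, let $\mathrm{Wg}$ be the convolution inverse of $G_N$. View a Haar unitary as a vector $|U\rangle=\sum U_{xy}|x\rangle|y\rangle$. The Weingarten formula~\cite{CS} states that
\begin{equation}\label{wg}
\E\big(|U\rangle\langle U|\big)^{\otimes k}=\sum_{\pi,\tau\in S_k}\mathrm{Wg}(\pi^{-1}\tau)\,P_\pi\otimes P_\tau .
\end{equation}
Jucys's identity~\cite{Jucys} states that $G_x=\prod_{i=1}^k(x+J_i)$ in the group algebra, where the elements $J_i=\sum_{j<i}(j\,i)$ commute. In particular, $N^k\mathrm{Wg}(\pi)=\delta_{\pi,e}+O(1/N)$.

Define the bond weight $\kappa=d^k\,\mathrm{Wg}*G_D$, and identify it with the matrix $[\kappa(\pi^{-1}\pi')]_{\pi,\pi'}$. This matrix is positive semidefinite, because $G_D$ and $G_N$ give commuting Gram matrices.

\begin{lemma}\label{L1}
For large $D$, uniformly in $d$, we have $\kappa(\pi)=O(D^{-|\pi|})$ and $\kappa(e)=1-\binom k2\zeta+O(D^{-4})$. If $\pi^2=e$, then $\kappa(\pi)=\theta^{|\pi|}[1+O(D^{-2})]$.
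\end{lemma}

\begin{proof}
Jucys's identity gives
\begin{equation}\label{kap}
\kappa=\prod_i\frac{1+J_i/D}{1+J_i/N}=\prod_i\Big(1+\theta\sum_{l\ge1}(-N)^{1-l}J_i^l\Big).
\end{equation}
The part of total degree $l$ has size at most $(c/D)^l$. It is supported on permutations with $|\pi|\le l$ and $|\pi|\equiv l \pmod 2$. In degree two, the identity arises only from the terms $-\zeta J_i^2$, and $J_i^2$ contains it $i-1$ times. A shortest factorization of an involution uses exactly its own 2-cycles. These lie in distinct $J_i$, which gives the coefficient $\theta^{|\pi|}$. Finally, $1/(2D)\le\theta\le1/D$.
\end{proof}

\subsection{Averaging over One Site}

The following bound is standard.

\begin{lemma}\label{L2}
If no tensor of a closed tensor network is contracted with itself, the modulus of the network is at most the product of the Hilbert--Schmidt norms of its tensors.
\end{lemma}

\begin{proof}
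Merge two tensors along all their shared legs. By Cauchy--Schwarz, the norm of the result is at most the product of the two norms. No self-contraction is created, so we can repeat.
\end{proof}

Let $\E_s$ denote the average over $U_s$ alone. Since $\psi$ is linear in $U_s$, each $F(O)$ with $O$ Hermitian is a Hermitian form in $|U_s\rangle$. By unitarity, forms with matrix $B\otimes I$ or $I\otimes B$ do not depend on $U_s$. Hence
\[
F(O)-\E_sF(O)=N\langle U_s|H|U_s\rangle,
\]
where $H$ is Hermitian, depends only on the other unitaries, and has both partial traces equal to zero. We call $H$ the \emph{kernel} of $F(O)$ at $s$.

\begin{lemma}\label{L3}
For kernels $H_1,\dots,H_k$,
\begin{equation}\label{one}
\E_s\prod_{a=1}^kN\langle U_s|H_a|U_s\rangle=\sum_{\pi\in S_k}\ \prod_{(a_1\cdots a_l)\in\pi}\tr(H_{a_1}\cdots H_{a_l})+O\Big(\frac1N\prod_a\|H_a\|_2\Big).
\end{equation}
In particular, if $X=N\langle U_s|H|U_s\rangle$ and $W=\E_sX^2$, then for large $N$,
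\begin{equation}\label{one4}
W=[1+O(1/N)]\tr H^2,\qquad \E_sX^4=3W^2+6\tr H^4+O(W^2/N)\le10W^2 .
\end{equation}
\end{lemma}

\begin{proof}
Apply Eq.~\eqref{wg}. A contraction vanishes if $\pi$ or $\tau$ has a fixed point. Every other contraction is at most $\prod_a\|H_a\|_2$ by Lemma~\ref{L2}. The terms with $\pi=\tau$ give the displayed sum.
\end{proof}

\subsection{Two Facts on Block Matrices}

We use the second-order Schrieffer--Wolff expansion~\cite{BDL} in the following form. Let $R=(I\oplus R^\circ)+V$ be real symmetric, with $\|R^\circ\|\le1/2$ and $\|V\|$ small. There is an orthogonal $\Omega=I+O(\|V\|)$, with diagonal blocks $I+O(\|V\|^2)$, such that $\Omega^{\mathsf T}R\Omega=R_0\oplus R_1$ and
\begin{equation}\label{SW}
R_0=I+V_{00}+V_{01}(I-R^\circ)^{-1}V_{10}+O(\|V\|^3),\qquad R_1=R^\circ+O(\|V\|).
\end{equation}

\begin{lemma}\label{L4}
Let $M_i=\left(\begin{smallmatrix}\sA_i&\sB_i\\ \sB_i^{\mathsf T}&\sZ_i\end{smallmatrix}\right)$, $1\le i\le w$, have size at most $k!$, with $\|\sZ_i\|\le2/3$. Then
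\[
\Big|\tr\prod_iM_i-\tr\prod_i\sA_i-\tr\prod_i\sZ_i\Big|\le k!\,\Big(e^{3\sum_i\|\sB_i\|^2}-1\Big)\prod_i\max(1,\|\sA_i\|).
\]
\end{lemma}

\begin{proof}
Expand the trace in blocks. Each mixed term is determined by its nonempty set of excursions $\sB_i\sZ_{i+1}\cdots\sZ_{i+l-1}\sB_{i+l}^{\mathsf T}$, where indices are cyclic. An excursion has norm at most $\|\sB_i\|\|\sB_{i+l}\|(2/3)^{l-1}$. By Cauchy--Schwarz, the sum of these bounds over $i$ and $l$ is at most $3\sum_i\|\sB_i\|^2$. Now sum over nonempty sets of excursions.
\end{proof}

\section{Statement of the Moment Estimate}

For a Pauli string $Q$, write $X=F(Q)/\sigma(Q)$. We will deduce Theorem~\ref{T1} from the following precise form of Eq.~\eqref{kurt}.

\begin{theorem}\label{T3}
Fix $K$. Let $dD\to\infty$ and $d^n\to\infty$ with $\sum_i\beta_i\le K$. Then every moment of $X$ stays bounded, and
\begin{equation}\label{Phi}
\E X^4=\Phi+o(1),\qquad \Phi=\prod_i(1+2\beta_i)+2\prod_i(1-\beta_i).
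\end{equation}
For large $D$ and all $n,d$, the error is $\tO(1/D)+O(d^{-n})$, with constants depending only on $K$.
\end{theorem}

We first relate $\Phi$ to $\Lambda$. Put $u=(d^{r-1}-1)/D^2$, so that $p=u/(1+u)$. Since $(1-p)r/D^2\le r/d^{r-1}\le1$, we have $\beta\le2$. If $u\ge1$, then $\beta\ge1/4$. If $u<1$, then $\beta\asymp u^2+r/D^2$. As $d^{2r-2}/D^4=(u+D^{-2})^2$, in both cases
\[
\beta(r)\asymp\min\big(1,\ r/D^2+d^{2r-2}/D^4\big)
\]
with absolute constants. The right side is nondecreasing in $r$. Therefore $\Lambda_\beta=\min_j\sum_{i\ne j}\beta_i$ satisfies
\begin{equation}\label{comp}
c^{-1}\min(1,\Lambda)\le\Lambda_\beta\le c\Lambda,\qquad \sum_i\beta_i\le\Lambda_\beta+2 .
\end{equation}
Let $e_j$ be the elementary symmetric polynomials in the $\beta_i$. Then $\Phi=3+\sum_{j\ge2}[2^j+2(-1)^j]e_j$, and all coefficients are positive. Using $\Lambda_\beta^2/2\le e_2\le\Lambda_\beta e_1$ and $e_j\le e_2e_{j-2}$, we obtain, when $e_1\le K$,
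\begin{equation}\label{sand}
3\Lambda_\beta^2\le\Phi-3\le6Ke^{2K}\Lambda_\beta .
\end{equation}

\section{Exact Formulas for the Moments}

Apply Eq.~\eqref{wg} at each site $s$, with $\pi_s$ on the row indices and $\tau_s$ on the column indices. The bond from $s$ to $s+1$ contributes $G_D(\tau_s^{-1}\pi_{s+1})$. Summing over the $\tau_s$ gives
\begin{equation}\label{master}
\E\prod_{a=1}^kF(O_a)=d^{-kn}\sum_{\pi_1,\dots,\pi_n}\tr\Big[\Big(\bigotimes_aO_a\Big)\Big(\bigotimes_sP_{\pi_s}\Big)\Big]\prod_{s=1}^n\kappa(\pi_s^{-1}\pi_{s+1}),
\end{equation}
with $\pi_{n+1}=\pi_1$.

Let $k=2m$. Let $\mathcal E\subset S_k$ consist of the permutations whose cycles all have even length, and let $\mathcal P\subseteq\mathcal E$ be the pairings. Then $|\pi|=m$ on $\mathcal P$, and $|\pi|\ge m+1$ on $\mathcal E\setminus\mathcal P$. Define
\[
\Delta=\operatorname{diag}(d^{-|\pi|}),\qquad T=\Delta^{1/2}\kappa\Delta^{1/2},
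\]
and let $E$ be the coordinate projection onto $\mathcal E$. In Eq.~\eqref{master}, an identity letter contributes $\Delta$, and any other Pauli letter contributes $E\Delta$. Hence $\E F(Q)^k=\tr\prod_i(ET^{r_i}E)$.

Viewing $G_D$ as a vector, we have $\kappa\Delta G_D=d^{-k}\kappa G_N=G_D$. So $T$ has the eigenvalue $1$. Also $0\le T\le\|\kappa\|\Delta$. When $\|\kappa\|<d$, the other eigenvalues therefore lie in $[0,\|\kappa\|/d]$, and
\begin{equation}\label{gap}
\|T^r-T^L\|\le(\|\kappa\|/d)^L\qquad(r\ge L\ge1).
\end{equation}

For $k=2$, the eigenvalues of $T$ are $1$ and $\det T=\eta\le1/d$. The diagonal entry of $T^r$ at the transposition equals $1$ for $r=0$ and $(dD^2-1)/(N^2-1)$ for $r=1$. These two values determine it, and it equals $h(r)$. This proves Eq.~\eqref{var}, and gives
\begin{equation}\label{Mr}
\E X^k=\tr\prod_{i=1}^wM(r_i),\qquad M(r)=h(r)^{-m}ET^rE .
\end{equation}

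We record three more consequences. First, if $Q^{(s)}\ne I$ and $Q'^{(s)}\ne Q^{(s)}$, then the physical legs at $s$ give a zero trace for every permutation of one or two replicas. Thus
\begin{equation}\label{orth}
\E_sF(Q)=0,\qquad\E_s[F(Q)F(Q')]=0 .
\end{equation}
Second, $\E F(I)=1$ and $\E F(I)^2=1+\eta^n$, as in Ref.~\cite{Haferkamp}. So $F(I)\to1$ in probability when $d^n\to\infty$, and $C/\sigma$ and $F/\sigma$ have the same limit laws. We work with $F$ from now on.

Third, write $F(Q)^2=\tr\prod_s\mathcal T_s$, where $\mathcal T_s=\big(\sum_{j,j'}Q^{(s)}_{j'j}A^{(s)}_j\otimes\bar A^{(s)}_{j'}\big)^{\otimes2}$. At a support site only $\pi_s=(12)$ contributes to the average. Hence
\begin{equation}\label{rank}
\E\mathcal T_s=|\mathsf x\rangle\langle\mathsf y|\qquad\text{whenever }Q^{(s)}\ne I,
\end{equation}
for two vectors that depend only on $d$ and $D$.

\section{Gaussian and Non-Gaussian Regimes}

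\subsection{One Spacing in the Large-$D$ Limit}

All blocks below refer to the splitting of $\mathcal E$ into $\mathcal P$ and $\mathcal E\setminus\mathcal P$. Let $\sY$ be the $3\times3$ matrix with zero diagonal and all other entries $1$.

\begin{lemma}\label{L5}
Fix $k=2m\ge4$. For large $D$ and every $d$, there is an orthogonal $\Omega$, independent of $r$, such that for all $r\ge1$, with $\beta=\beta(r)$,
\[
\Omega^{\mathsf T}M(r)\Omega=\begin{pmatrix}\sA&\sB\\ \sB^{\mathsf T}&\sZ\end{pmatrix},\qquad
\sA=I+O(\beta),\quad\|\sB\|^2=\tO(\beta/D^2),\quad\|\sZ\|\le d^{-r}+\tO(1/D).
\]
For $k=4$, moreover, $\sA=I+\beta\sY+\tO(\beta/D)$.
\end{lemma}

\begin{proof}
\emph{Step 1: long spacings.} Put $L=\lceil8k(1+\log_2D)\rceil$. By Lemma~\ref{L1}, $\|\kappa\|\le\sqrt d$ for large $D$. For $r\ge L$, Eq.~\eqref{gap} then bounds both $\|T^r-T^L\|$ and $|h(r)-h(L)|$ by $d^{-L/2}\le N^{-4k}$. Since $h\ge N^{-2}$, we get $M(r)=M(L)+O(D^{-3})$. Also $\beta(r)=1+O(D^{-3})$ and $d^{-r}\le D^{-3}$ for $r\ge L$. It therefore suffices to treat $r\le L$, where powers of $r$ can be absorbed in $\tO$.

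Put $\delta=p+1/D$. Equation~\eqref{beta} gives
\begin{equation}\label{delta}
\delta^2=O(\beta),\qquad \beta=p^2+r\nu+\tO(p/D^2).
\end{equation}
Call a matrix \emph{negligible} if its $\mathcal P\times\mathcal P$ block is $\tO(\delta/D^2)$ and its other blocks are $\tO(\delta/D)$. Steps 2 and 3 also apply to $k=2$.

\emph{Step 2: path expansion.} An entry of $d^{mr}ET^rE$ is a sum over paths $\pi_0,\dots,\pi_r$ with given ends in $\mathcal E$. A path has weight
\[
\prod_{i=1}^r\kappa(\pi_{i-1}^{-1}\pi_i)\,d^{\,m-(|\pi_{i-1}|+|\pi_i|)/2}.
\]
Define its length $t=\sum_i|\pi_{i-1}^{-1}\pi_i|$, its depth $j=\max(0,m-\min_i|\pi_i|)$, and its excess $t-2j$. By Lemma~\ref{L1}, the modulus of the weight is at most $2(c/D)^td^{j(r-1)}$. A path of length $t$ is specified by its start and by $t$ transpositions with their times, so there are at most $(k^2r)^t$ from each start. Positive depth forces $r\ge2$, and then $d^{r-1}\le2uD^2$. Thus the paths of depth $j$ and excess at least $x$ have total weight $\tO(u^jD^{-x})$, for each fixed $x$.

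There are three kinds of paths.
\begin{itemize}
\item[(i)] Paths that stay in $\mathcal E$ sum to $R^r$, where $R=d^mETE$.
\item[(ii)] A path of depth zero that leaves $\mathcal E$ has length at least $2$. If both ends are pairings, its length is at least $4$. Indeed, multiplying a pairing by a transposition either lowers $|\pi|$ or merges two 2-cycles, and a merge stays in $\mathcal E$.
\item[(iii)] A path of positive depth has excess at least $(|\pi_0|-m)+(|\pi_r|-m)$. This is at least $1$ unless both ends are pairings. In that case the excess is even, since the ends have the same sign.
\end{itemize}
Let $\Theta$ be the $\mathcal P\times\mathcal P$ matrix that sums the paths of positive depth and zero excess. Since $u^j\le p(1+u)^m$ for $1\le j\le m$, we have
\begin{equation}\label{paths}
d^{mr}ET^rE=R^r+(\Theta\oplus0)+(1+u)^m\times(\text{negligible}).
\end{equation}

\emph{Step 3: paths of zero excess.} Such a path of depth $j$ deletes $j$ of the 2-cycles of $\pi_0$, at steps $\alpha_1,\dots,\alpha_j$. It then creates $j$ of the 2-cycles of $\pi_r$, at steps $\gamma_1,\dots,\gamma_j$, with $\max\alpha<\min\gamma$. The other $m-j$ cycles are common to both ends. By Lemma~\ref{L1}, its weight is $\theta^{2j}d^{\sum\gamma-\sum\alpha}[1+\tO(D^{-2})]$. Define
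\[
v=\theta^2\sum_{1\le\alpha<\gamma\le r}d^{\gamma-\alpha}.
\]
Without the restriction $\alpha<\gamma$, this expression equals $D^{-2}d^{r-1}(1-d^{-r})^2$. Hence $v=u+O(r/D^2)$ and $0\le v\le2u$.

For $j=1$, the sum of $\theta^{2j}d^{\sum\gamma-\sum\alpha}$ over the allowed times is exactly $v$. For $j\ge2$, it differs from $v^j$ only by terms in which some $\gamma_b\le\alpha_a$. Each of these is at most $\theta^{2j}d^{(j-1)(r-1)}$, so together they are $\tO(u^{j-1}/D^2)$.

Suppose the pairings $\pi,\pi'$ share $b$ cycles. Up to an error $(1+u)^m\tO(p/D^2)$, we conclude that
\[
(I+\Theta)_{\pi\pi'}=\sum_{j=0}^m\binom b{m-j}v^j=v^{m-b}(1+v)^b .
\]
Let $\Pi$ have zero diagonal and off-diagonal entries $p^{m-b}$. Distinct pairings have $m-b\ge2$. Therefore $\Pi=O(p^2)$ and
\begin{equation}\label{Theta}
I+\Theta=(1+v)^m\big[I+\Pi+\tO(p/D^2)\big].
\end{equation}
For $k=2$, the matrix $R$ is the scalar $\rho=1-\zeta+O(D^{-4})$. Equations~\eqref{paths} and~\eqref{Theta} then give
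\begin{equation}\label{hnorm}
d^rh(r)=\rho^r(1+v)\big[1+\tO(\delta/D^2)\big].
\end{equation}

\emph{Step 4: change of basis.} We have $R=(I\oplus R^\circ)+V$, with $R^\circ=\operatorname{diag}(d^{m-|\pi|})$, $V=O(1/D)$ and $V_{00}=O(D^{-2})$. Take $\Omega$ from Eq.~\eqref{SW}. Then $R_0=I+O(D^{-2})$ and $\|R_1\|\le1/d+O(1/D)$.

Conjugation by $\Omega$ preserves negligibility. Since $(1+v)^{-m}\Theta=O(p)$, it changes $(1+v)^{-m}(\Theta\oplus0)$ by a negligible matrix. Equations~\eqref{paths} and~\eqref{hnorm} now give
\[
\Omega^{\mathsf T}M(r)\Omega=\rho^{-mr}(1+v)^{-m}\big[(R_0^r+\Theta)\oplus R_1^r\big]+(\text{negligible}).
\]
This proves the bounds on $\sB$ and $\sZ$. For the remaining block, write $R_0^r+\Theta=(R_0^r-I)+(I+\Theta)$ and use Eq.~\eqref{Theta}. Since $(1+v)^{-m}=1+O(p)$, while $R_0^r-I$ and $\rho^{-mr}-1$ are $O(r/D^2)$, we find
\begin{equation}\label{Ablock}
\sA=(\rho^{-m}R_0)^r+\Pi+\tO(\delta/D^2).
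\end{equation}
By Eq.~\eqref{delta}, the error is $\tO(\beta/D)$ and $\sA=I+O(\beta)$.

\emph{Step 5: four replicas.} For $k=4$, the set $\mathcal E$ consists of three pairings and six 4-cycles. Two distinct pairings differ by the third. Lemma~\ref{L1} gives
\[
V_{00}=-6\zeta I+\theta^2\sY+O(D^{-4}),\qquad V_{01}=d^{-1/2}\theta\,\mathsf N+O(D^{-3}),\qquad R^\circ=I/d .
\]
Here $\mathsf N$ is the $0$--$1$ matrix that records which pairings and 4-cycles differ by one transposition. A 4-cycle is adjacent in this sense to every pairing except its own square. Hence $\mathsf N\mathsf N^{\mathsf T}=4I+2\sY$. Using $\theta^2/(d-1)=\zeta$ and $\theta^2+2\zeta=\nu$ in Eq.~\eqref{SW}, we get
\[
R_0=(1-2\zeta)I+\nu\sY+O(D^{-3}),\qquad\rho^{-2}R_0=I+\nu\sY+O(D^{-3}).
\]
Also $\Pi=p^2\sY$. Equations~\eqref{Ablock} and~\eqref{delta} give $\sA=I+\beta\sY+\tO(\beta/D)$.
\end{proof}

\subsection{Kurtosis in the Critical Window}

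We prove Theorem~\ref{T3}. By passing to subsequences, we may assume that either $D\to\infty$, or $D$ is constant and $d\to\infty$.

Suppose first that $D$ is large. In Lemma~\ref{L5} we have $\|\sZ\|\le2/3$. The matrix $M(r)$ is symmetric, and $2\|\sB\|xy\le3\|\sB\|^2x^2+y^2/3$ for real $x,y$. Hence
\[
\|M(r)\|\le\max(1,\|\sA\|)+3\|\sB\|^2\le1+c\beta(r).
\]
Equation~\eqref{Mr} gives $\E X^k\le k!\,e^{cK}$ for every even $k\ge4$.

For $k=4$, apply Lemma~\ref{L4}. Its right side is $\tO(D^{-2})$. Next, $|\tr\prod_i\sZ_i|\le6\prod_i\|\sZ_i\|\le6d^{-n}+\tO(1/D)$, by telescoping, since $w(2/3)^{w-1}$ is bounded. Telescoping also gives $\tr\prod_i\sA_i=\tr\prod_i(I+\beta_i\sY)+\tO(1/D)$. The eigenvalues of $\sY$ are $2,-1,-1$, so the last trace is $\Phi$.

Now let $D$ be constant and $d\to\infty$. Each $\beta_i$ is at least a constant times $D^{-2}$, so $w$ is bounded. By Eq.~\eqref{kap}, $\kappa(\pi)\to D^{-|\pi|}$. Also $d^{m/2}E\Delta^{1/2}$ tends to the projection onto $\mathcal P$, and $dh(1)\to1$. Therefore
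\[
M(1)\to\big[D^{-|\pi^{-1}\pi'|}\big]_{\pi,\pi'\in\mathcal P}\oplus0 .
\]
For $r\ge2$, write $T^r=\Delta^{1/2}\kappa\,(\Delta^{1/2}T^{r-2}\Delta^{1/2})\,\kappa\Delta^{1/2}$. The middle factor tends to $|e\rangle\langle e|$ uniformly in $r$, by Eq.~\eqref{gap}. Moreover $dh(r)\to D^{-2}$ uniformly. So $M(r)$ tends uniformly to the all-ones matrix on $\mathcal P$, extended by zero. All moments are thus bounded. For $k=4$, the two limits are $I+D^{-2}\sY$ and $I+\sY$. Since $\beta(1)\to D^{-2}$, and $\beta(r)\to1$ uniformly in $r\ge2$, Eq.~\eqref{Phi} follows. \qed

\subsection{Joint Gaussianity When $\Lambda\to0$}

We prove the ``if'' part of Theorem~\ref{T1}(1). The argument is modeled on the fourth moment theorems for Wiener chaos~\cite{NP,PT}. Put $X_a=F(Q_a)/\sigma(Q_a)$. By Theorem~\ref{T3} and Eqs.~\eqref{comp} and~\eqref{sand}, each $X_a$ has bounded moments and $\E X_a^4\to3$.

We use induction on $\ell$. Choose a site $s$ and a letter $P\ne I$ such that $\mathcal A=\{a:Q_a^{(s)}=P\}$ is nonempty. If $\ell\ge2$, the strings are distinct, so we can also make $\mathcal A$ a proper subset. Passing to a subsequence, we keep $\mathcal A$ fixed. For fixed real $t_a$, put
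\[
X_{\mathcal A}=\sum_{a\in\mathcal A}t_aX_a,\qquad Y=\sum_{a\notin\mathcal A}t_aX_a,\qquad\omega=\E X_{\mathcal A}^2=\sum_{a\in\mathcal A}t_a^2 .
\]
Then $\E X_{\mathcal A}^4\to3\omega^2$. This is known for $\ell=1$. For $\ell\ge2$ it follows from the induction hypothesis and the moment bounds. By Eq.~\eqref{orth}, $\E_sX_{\mathcal A}=\E_s[X_{\mathcal A}Y]=0$.

Let $H$ and $H'$ be the kernels of $X_{\mathcal A}$ and $Y$ at $s$, and let $W=\E_sX_{\mathcal A}^2$. Averaging Eq.~\eqref{one4}, and using $\E W^2\le\E X_{\mathcal A}^4$, gives
\[
3\operatorname{Var}W+6\,\E\tr H^4=\E X_{\mathcal A}^4-3\omega^2+o(1)\to0 .
\]
Thus $\tr H^2\to\omega$ and $\|H\|\to0$ in probability. Equation~\eqref{one} with $k=2$ shows that $\|H'\|_2$ is bounded in probability and that $\tr HH'\to0$ in probability.

Consider any deterministic sequence of kernels with these four properties, and put $Y'=Y-\E_sY$. In Eq.~\eqref{one}, a cycle of length at least three that contains $H$ is bounded by $\|H\|$ times a product of Hilbert--Schmidt norms. So it tends to zero, as does a mixed 2-cycle. Hence, for all $j,l$,
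\[
\E_s\big[X_{\mathcal A}^jY'^l\big]-\E\big[(\sqrt\omega\,g)^j\big]\,\E_s\big[Y'^l\big]\to0 .
\]
Also $|\E_sY'^l|\le[l!+o(1)]\|H'\|_2^l$, so every limit law of $(X_{\mathcal A},Y')$ is determined by its moments. In each such limit, the first coordinate is $\mathcal N(0,\omega)$ and is independent of the second.

Returning to the random kernels, we conclude that $\E_se^{i(X_{\mathcal A}+Y)}-e^{-\omega/2}\E_se^{iY}\to0$ in probability. Take expectations and apply the induction hypothesis to $Y$. This gives $\E\exp(i\sum_at_aX_a)\to\exp(-\sum_at_a^2/2)$. \qed

\subsection{Non-Gaussianity When $\Lambda\not\to0$}

It suffices to treat one string. Suppose that $X\to g$ in law, and that $\Lambda$ is bounded below along a subsequence. By Eq.~\eqref{comp}, so is $\Lambda_\beta$.

If $\sum_i\beta_i$ is bounded along a further subsequence, Theorem~\ref{T3} bounds $\E X^6$. Then $\E X^4\to3$, which contradicts Eq.~\eqref{sand}.

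Otherwise $\sum_i\beta_i\to\infty$. Let $s_1,\dots,s_w$ be the support sites, with $r_i$ the spacing from $s_i$ to $s_{i+1}$. Since $\beta_i\le2$, we can choose $j<w$ with $6\le\sum_{i\le j}\beta_i\le8$. Let $\mathcal I$ be the arc strictly between $s_1$ and $s_{j+1}$, and put
\[
W=\E\big[X^2\mid U_s,\ s\in\mathcal I\big].
\]
Close $\{s_1\}\cup\mathcal I$ into a shorter ring of $n'$ sites, keeping its unitaries and letters. Its spacings are $r_1,\dots,r_j$. Let $X'$ be the variable $F/\sigma$ for this ring.

We claim that $W=\E_{s_1}X'^2$. The complement of $\mathcal I$ begins and ends with support sites. By Eq.~\eqref{rank}, its averaged transfer operator is a multiple of $|\mathsf x\rangle\langle\mathsf y|$. So both sides of the claim are deterministic multiples of $\langle\mathsf y|\prod_{s\in\mathcal I}\mathcal T_s|\mathsf x\rangle$. Both have mean one, so they are equal.

Next, $d^{n'}\to\infty$. Otherwise $d$ and $n'$ would be bounded along a subsequence, forcing $D\to\infty$ and $\sum_{i\le j}\beta_i\to0$. So Theorem~\ref{T3} applies to the shorter ring, where $\Lambda_\beta\ge4$. With Eq.~\eqref{sand}, it gives $\E X'^4\ge51-o(1)$ and $\E X'^6\le c$. Equation~\eqref{one4} and Jensen's inequality then give, eventually,
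\[
\E W^2\ge5,\qquad\E W^3\le c .
\]
For $b>0$, the function $\phi_b(x)=x^2-(x-b)_+^2$ on $[0,\infty)$ is convex and grows linearly. The variables $X^2$ are uniformly integrable, because $X\to g$ in law and $\E X^2=1$. By Jensen's inequality,
\[
5-c/b\le\E\phi_b(W)\le\E\phi_b(X^2)\to\E\phi_b(g^2)\le3 .
\]
This is false for large $b$, which completes the proof of Theorem~\ref{T1}(1). \qed

\subsection{Arbitrary Observables}

We prove Theorem~\ref{T2}. For part (2), take a Pauli string on two sites at distance $\lfloor n/2\rfloor$. It is spectrally delocalized and has $\Lambda\ge d^{n-3}/D^4$. Theorem~\ref{T1} gives the claim.

For part (1), we may assume $d^n\le D^4$, so that $n=O(\log D)$. Write $\sigma=\sigma(O)$. For a set $S$ of sites, let $q(S)$ be half the number of bonds joining $S$ to its complement. This is the number of maximal arcs of $S$, except that the whole ring has $q=0$. Define
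\[
O_S=d^{-n}\tr_{S^c}O,\qquad f(S)=\theta^{q(S)}\|O_S\|_2 .
\]
Note that $O_\emptyset=0$. Equation~\eqref{master} with $k=2$ and Lemma~\ref{L1} give
\begin{equation}\label{fvar}
\sigma^2=[1+O(n/D^2)]\sum_Sf(S)^2 .
\end{equation}
Tracing out $y$ sites increases the Hilbert--Schmidt norm by a factor of at most $d^{y/2}$. Comparing $S$ with the whole ring, and also using Eq.~\eqref{fvar} directly, we get
\begin{equation}\label{fbound}
f(S)\le2\sigma\min\big(1,D^{2-q(S)}\big).
\end{equation}

\emph{Step 1: tight configurations.} Fix $k$ and a configuration $(\pi_s)$ in Eq.~\eqref{master}. Put $S_a=\{s:\pi_s(a)\ne a\}$ and $t=\sum_s|\pi_s^{-1}\pi_{s+1}|$.

For neighbors $\pi,\pi'$, let $\Sigma$ be the set of replicas fixed by exactly one of them. The permutation $\tau=\pi^{-1}\pi'$ moves every point of $\Sigma$. So $|\tau|\ge|\Sigma|/2$, with equality exactly when $\tau$ is an involution with support $\Sigma$. In that case let $(ab)$ be a cycle of $\tau$, and suppose by symmetry that $\pi(a)=a$. Then $\pi'(b)=a$. Since $b\in\Sigma$, we get $\pi(b)=b$, and hence $\pi'(a)=b$. Equality thus means that $\pi'$ arises from $\pi$ by turning some 2-cycles into fixed points and some pairs of fixed points into 2-cycles.

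Summing over bonds, $x=t-\sum_aq(S_a)$ is a nonnegative integer. Call the configuration \emph{tight} if $x=0$. In the trace in Eq.~\eqref{master}, replica $a$ is contracted with itself exactly on $S_a^c$. By Lemmas~\ref{L1} and~\ref{L2} and Eq.~\eqref{fbound}, the modulus of its term in $\E F(O)^k$ is at most
\[
2c^t\theta^x\prod_af(S_a)\le2c^t(2\sigma)^kD^{-\max(x,\,t-2k)} .
\]
At most $k!(k^2n)^t$ configurations have a given $t$. Hence the nontight terms total $\tO(\sigma^k/D)$, and the moduli of the tight terms total $\tO(\sigma^k)$. For a tight term, the product of bond weights is $\theta^t[1+O(n/D^2)]$. Therefore
\begin{equation}\label{tight}
\E F(O)^k=d^{-kn}\sum_{\text{tight}}\theta^t\tr\Big[O^{\otimes k}\bigotimes_sP_{\pi_s}\Big]+\tO(\sigma^k/D).
\end{equation}

\emph{Step 2: a Gaussian model.} For each nonempty proper arc $\mathcal I$, let $\Xi_{\mathcal I}$ be a GUE matrix on the sites of $\mathcal I$, normalized so that $\E\,\Xi_{\mathcal I}\otimes\Xi_{\mathcal I}$ is the swap. Let $z$ be a standard complex Gaussian vector on the whole ring. Take all of these independent, and define
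\[
\Gamma_0=d^{-n}z^\dagger Oz,\qquad
\Gamma_q=\theta^q\sum_{S:\,q(S)=q}\tr\Big[O_S\bigotimes_{\mathcal I\text{ maximal arc of }S}\Xi_{\mathcal I}\Big]\quad(q\ge1).
\]
We claim that the main term of Eq.~\eqref{tight} equals $\E(\sum_q\Gamma_q)^k$.

Fix the sets $S_a$. In a tight configuration, a nontrivial cycle either persists around the ring, or is a 2-cycle $(ab)$ that is present on proper arcs. In the second case, each maximal such arc is a maximal arc of both $S_a$ and $S_b$. So tight configurations correspond bijectively to the following data:
\begin{itemize}
\item[(i)] for each proper arc $\mathcal I$, a pairing of the replicas that have $\mathcal I$ as a maximal arc;
\item[(ii)] a permutation without fixed points of the replicas whose set $S_a$ is the whole ring.
\end{itemize}
These are the Wick contractions of the $\Xi_{\mathcal I}$ and of $zz^\dagger$. Fixed points drop out of the latter because $\tr O=0$. The weights agree because $t=\sum_aq(S_a)$. This proves the claim.

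\emph{Step 3: sets with several arcs.} Distinct sets $S$ give orthogonal terms, so $\E\Gamma_q^2=\sum_{q(S)=q}f(S)^2$. For $k\ge2$, a polynomial of degree $q$ in Gaussian variables satisfies $\|\cdot\|_{L^k}\le(k-1)^{q/2}\|\cdot\|_{L^2}$~\cite{Janson}. At most $n^{2q}$ sets have $q\geq1$ arcs. Equation~\eqref{fbound} thus gives $\sum_{q\ge3}\|\Gamma_q\|_{L^k}=\tO(\sigma/D)$.

If $S$ has two arcs, fill in the shorter of its two gaps, of length $y\le n/2$. The result is an arc $S'$ with $|S'|\le n-y$, and $f(S)^2\le\theta^2d^yf(S')^2$. Given $S'$ and $y$, there are at most $n-2y$ choices of $S$. Hence
\[
\E\Gamma_2^2\le\theta^2\,\E\Gamma_1^2\sum_{y\le n/2}(n-2y)d^y=O\big(\sigma^2d^{n/2}/D^2\big)=o(\sigma^2).
\]
It follows that each moment of $F(O)/\sigma$ differs by $o(1)$ from that of $(\Gamma_0+\Gamma_1)/\sigma$.

\emph{Step 4: the limiting law.} Diagonalizing $O$ gives $\Gamma_0/\sigma=\sum_j\mu_j(\xi_j-1)$. The variable $\Gamma_1/\sigma$ is Gaussian and independent of $\Gamma_0$. By Eq.~\eqref{fvar}, its variance is $1-\sum_j\mu_j^2+o(1)$. The variables in Eq.~\eqref{law} have uniformly exponential tails. So along any subsequence on which they converge, the limit is determined by its moments, and $F(O)/\sigma$ has the same limit. This proves the statement on the L\'evy distance.

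For $l\ge3$, the $l$th cumulant of Eq.~\eqref{law} is $(l-1)!\sum_j\mu_j^l$. All moments are bounded, so convergence to $g$ is equivalent to $\max_j|\mu_j|\to0$. The whole-ring term of Eq.~\eqref{fvar} gives $d^n\sigma\ge[1-o(1)]\|O\|_2$, so spectral delocalization suffices. Finally, a fixed real combination of the observables $O_a/\sigma(O_a)$ has operator norm $o(d^n)$ if each of them does. Either its variance tends to zero, or the criterion just proved applies to it. The Cram\'er--Wold theorem gives joint convergence. \qed

\section{Finite-Parameter Distance from the Gaussian Law}

We prove Theorem~\ref{T1}(2), using Stein's method for eigenfunctions~\cite{Meckes} and the spectral argument of Refs.~\cite{Ledoux,ACP}. By enlarging $c$, we may assume that $\Lambda\le1$ and that $D$ and $d^n$ are large. Theorem~\ref{T3} and Eqs.~\eqref{comp} and~\eqref{sand} give
\begin{equation}\label{four}
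\E X^4\le3+c\,(\Lambda+D^{-2/3}+d^{-n}).
\end{equation}

Take $s$ in the support of $Q$. Both partial traces of the kernel vanish, so $X$, as a function of $U_s$, is a combination of matrix coefficients of the traceless adjoint representation. The Casimir eigenvalue of $U(N)$ at highest weight $(\chi_i)$ is $\sum_i\chi_i(\chi_i+N+1-2i)$. It equals $2N$ on this representation. On its tensor square the largest value is $4N+4$, attained at $(2,0,\dots,0,-2)$.

Let $\mathcal L$ be the bi-invariant Laplacian in $U_s$, scaled so that $\mathcal LX=-X$. Then $X^2$ lies in the spectral subspace where $0\le-\mathcal L\le2+2/N$. Put $\Psi=|\nabla X|^2=\frac12(\mathcal L+2)X^2$. Integration by parts gives $\E[X\phi(X)]=\E[\phi'(X)\Psi]$. In particular, $\E\Psi=1$ and $\E[X^2\Psi]=\frac13\E X^4$. Moreover,
\[
\E\Psi^2-\E[X^2\Psi]=\tfrac14\E\big[X^2\,\mathcal L(\mathcal L+2)X^2\big]\le\frac2N\E X^4 .
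\]
Stein's lemma bounds the total variation distance from $X$ to $g$ by the supremum of $|\E[\phi'(X)-X\phi(X)]|$ over $C^1$ functions with $|\phi'|\le2$. Therefore
\[
d_{\rm TV}(X,g)\le2\,\E|\Psi-1|\le2\Big[\Big(\frac13+\frac2N\Big)\E X^4-1\Big]^{1/2}\le c\,(\Lambda^{1/2}+D^{-1/3}+d^{-n/2}),
\]
where the last step uses Eq.~\eqref{four}.

It remains to divide by $F(I)$. Its variance is at most $d^{-n}$, so $|F(I)-1|\le d^{-n/3}$ except with probability at most $d^{-n/3}$. Multiplying the argument of the normal distribution function by a factor within $d^{-n/3}$ of one changes its value by $O(d^{-n/3})$. Since $C(Q)/\sigma(Q)=X/F(I)$, Eq.~\eqref{rate} follows. \qed

\end{document}
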